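\documentclass[leqno,11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Multiscale Limits in the Control of Switch Processes with
Log-Lipschitz Rates, without Ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discounted control problems and zero-sum games for piecewise
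deterministic Markov processes of switch type whose finite mode jumps on one or
several fast time scales. The continuous component has bounded Lipschitz
characteristics and is not displaced by the fast jumps. The fast rates depend on
the controls and, in a uniformly log-Lipschitz way, on the continuous component.
No ergodicity, dissipativity or nonexpansivity is assumed. We prove H\"older and
discretization estimates for the value that do not depend on the size of the
rates. It follows that the values converge for all slow data if and only if the
finite-state problems obtained by freezing the continuous component have limit
values. This holds for one controller and one fast scale, where a linear program
gives the limit. It also holds for games with any number of scales, when the
control sets and rates are definable in an o-minimal structure. For
semialgebraic data with uncontrolled jump sizes, the error is bounded by a power
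of the scale parameter.
\end{abstract}

\section{Introduction}

A switch process is a piecewise deterministic Markov process (PDMP, see
\cite{Davis}) formed by a mode $\Gamma$ in a finite set $\M$ and a component
$X\in\R^N$ that follows a mode-dependent flow. In a gene network, $\Gamma$
records which promoter sites are occupied and $X$ collects concentrations
\cite{Crudu,Hasty}. Such models have two characteristic features. The switching
rates depend on $X$, which is how a gene is regulated, and many switches are
much faster than the motion of $X$. Accordingly, we let the mode jump from
$\gamma$ to $\theta$ at a rate $q^\eps_{\gamma\theta}(X_t,a_t)$ which may blow
up as $\eps\to0$, at different speeds for different transitions. Here $a$ is the
control. We ask whether
\[
v^\eps(\gamma,x)=\inf_{a}\ \delta\,\mathbb{E}\int_0^\infty e^{-\delta t}
h(\Gamma_t,X_t,a_t)\,dt
\]
has a limit, and we ask the same question when two opponents share the control.
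If $q^\eps=q/\eps$, a change of time turns $v^\eps$ into an Abel mean with
vanishing discount $\eps\delta$, for a process whose concentrations move at
speed $\eps$.

Our starting point is the work of Goreac \cite{Goreac}. Extending
\cite{QR}, he proved that Abel and Ces\`aro values of nonexpansive switch
processes have a common limit, which may depend on the initial state. His
explicit criterion requires jump rates that do not depend on $X$, because the
proof makes two trajectories share their mode. With regulated rates this
coupling breaks down: for rates of order $1/\eps$, two processes started at
distance $d$ lose their common mode after a time of order $\eps/d$.

Averaging theory overcomes this difficulty through ergodicity, which lets the
two modes meet again. See \cite{Crudu,FGR} for uncontrolled PDMP,
\cite{AG97,CD} for control, \cite{AG95} for games, and \cite{AB,MT} for the
viscosity approach. To our knowledge, the available theorems with a fast mode
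and a slow continuous component assume ergodicity, or a splitting into ergodic
classes given in advance. For deterministic nonexpansive fast systems,
\cite{QS} treats the weakly coupled case, in which the fast dynamics ignore the
slow variable. These frameworks leave out a control that can lock a regulated
promoter or trigger an irreversible change of regime.

When $X$ is absent, ergodicity is known to be unnecessary. Limit values exist
for multichain decision processes, where they solve linear programs
\cite{HK,RV}; see \cite{AF} for perturbed chains. They exist for finite
stochastic games \cite{BK} and for definable ones \cite{BGV}, although they can
fail to exist for games with compact action sets \cite{Vigeral,Ishii}. Solan
\cite{Solan} showed that the value of a finite-state game is continuous with
respect to \emph{relative} changes of the transition probabilities, uniformly in
the discount. His proof rests on the graph expansions of Freidlin and Wentzell
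\cite{FW} for time-homogeneous chains.

The present paper shows that a slow component which drives the mode, and is
driven by it, creates no new obstruction. We assume that the rates are
log-Lipschitz in $x$ and assume nothing about their size or their recurrence
structure. The first main result (Theorem \ref{Th1}) bounds the modulus of
continuity of the value, and the error of a finite-difference scheme,
independently of the size of the rates. The second (Theorem \ref{Th2}) states
that $v^\eps$ converges for all slow data if and only if the finite-state
problems with frozen $x$ have limit values. Theorem \ref{Th3} then gives
convergence for one controller and one fast scale, and for definable games with
any number of scales. In particular, the theorem of Bewley and Kohlberg
\cite{BK} extends to stochastic games coupled with a slow differential game.
For games, ``value'' always means the viscosity solution of the Isaacs system.
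Our results do not contain those of \cite{Goreac}, where the flow is as fast as
the switching.

The method is a version of Krylov's shaking of coefficients \cite{Krylov}, which
was used for PDMP in \cite{Goreac}. Translating $v$ by a vector of length $r$
normally produces an error of order $r\|q\|$, which is useless here. We first
replace $v$ by
\[
v(\gamma,x)+\eta\sum_{\theta\in\M}|v(\gamma,x)-v(\theta,x)|,
\qquad \eta\text{ of order }r .
\]
This composes $v$ with a convex function having a corner at each of the values
$v(\theta,x)$. As in Tanaka's formula, every jump then yields a gain
proportional to its \emph{absolute} size, and this gain pays for any relative
change of order $r$ in the rates. The corners move with $x$, but their motion
costs only $\eta\Lip(v)$. The remaining tools are classical: the doubling
argument of Crandall and Lions \cite{CL}, occupation measures, and definability
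as used in \cite{BK,BGV}.

Section \ref{S2} describes the model and Section \ref{S3} states the results.
Section \ref{S4} applies them to phage $\lambda$ with mass-action binding rates.
The proofs occupy Sections \ref{S5} and \ref{S6}. The Appendix contains the
well-posedness argument and two counterexamples concerning the assumptions.

\section{Preliminaries}\label{S2}

\subsection{Notations}

The set $\M$ has $m$ elements and $E=\M\times\R^N$. We write $\|\cdot\|$ for
supremum norms. The symbol $\Lip$ denotes the Lipschitz constant in $x$,
maximized over the other variables. The space $BUC(E)$ consists of the bounded,
uniformly continuous functions, and $C^1_b(E)$ of the bounded functions with a
bounded continuous gradient $\partial_x$.

Controls are couples $a=(u,u')\in\UU=U\times U'$, where $U$ and $U'$ are compact
metric spaces. For $\Psi\in C(\UU)$, we put
\[
\val\Psi=\min_{u\in U}\max_{u'\in U'}\Psi(u,u').
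\]
This functional is nondecreasing, and $\val(s\Psi+t)=s\val\Psi+t$ for $s>0$ and
$t\in\R$. We speak of \emph{one controller} when $U'$ is a single point. Games
with finitely many actions, played in mixed strategies, correspond to simplices
$U,U'$ and bilinear data.

\subsection{Switch Processes with Fast and Slow Reactions}

Let $\K\subset\R^N$ be compact and convex. For $\gamma,\theta\in\M$, we are
given the following continuous functions on $\K\times\UU$, all Lipschitz in $x$
uniformly in $a$:
\begin{itemize}
\item a vector field $f_\gamma$ and a real cost $h(\gamma,\cdot,\cdot)$;
\item a rate $\lambda_{\gamma\theta}\ge0$ and a displacement $g_{\gamma\theta}$,
for the slow jump from $(\gamma,x)$ to $(\theta,x+g_{\gamma\theta}(x,a))$;
\item a rate $q_{\gamma\theta}\ge0$, for the switch from $(\gamma,x)$ to
$(\theta,x)$.
\end{itemize}
They are extended to $x\in\R^N$ by composition with the nearest-point projection
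$\Pi$ onto $\K$. If $\K$ is invariant, the extension plays no part in the
problem started in $\K$. Together with a discount $\delta>0$, the functions
$f,\lambda,g,h$ form the \emph{slow data}. The generator of the process is
$\cS^a+\cQ^a$, where
\begin{align*}
\cQ^a\varphi(\gamma,x)&=\sum_\theta q_{\gamma\theta}(x,a)
 \big(\varphi(\theta,x)-\varphi(\gamma,x)\big),\\
\cJ^a\varphi(\gamma,x)&=\sum_\theta \lambda_{\gamma\theta}(x,a)
 \big(\varphi(\theta,x+g_{\gamma\theta}(x,a))-\varphi(\gamma,x)\big),\\
\cS^a\varphi(\gamma,x)&=\langle f_\gamma(x,a),\partial_x\varphi(\gamma,x)\rangle
 +\cJ^a\varphi(\gamma,x).
\end{align*}

\subsection{Definitions}

\subsubsection{Value Functions}

The \emph{value} $v$ is the viscosity solution in $BUC(E)$ of
\begin{equation}\label{HJ}
\delta v=\val\big[\delta h+\cS^av+\cQ^av\big].
\end{equation}
A subsolution satisfies \eqref{HJ} with ``$\le$'' at every local maximum point
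of $v(\gamma,\cdot)-\psi$, for $\psi\in C^1$, with $\partial_x\psi$ in place of
$\partial_xv$. Supersolutions are defined symmetrically. With one controller,
$v$ is the infimum of the discounted cost over piecewise open-loop controls
\cite{Soner,Davis,Goreac}. With two, \eqref{HJ} is the upper Isaacs system of
the game.

\subsubsection{Discretized and Frozen Problems}

Let $(e_i)$ be the canonical basis of $\R^N$ and $B=\|f\|$. For a mesh
$0<\rho\le1$, set
\[
\cD^a_\rho\varphi(\gamma,x)=\frac1{2\rho}\sum_{i=1}^N\sum_{\pm}
\big(B\pm f^i_\gamma(x,a)\big)
\big(\varphi(\gamma,x\pm\rho e_i)-\varphi(\gamma,x)\big).
\]
This is a jump operator of total rate $NB/\rho$. The \emph{discretized value}
$z_\rho\in BUC(E)$ solves
\begin{equation}\label{scheme}
\delta z_\rho=\val\big[\delta h+\cD^a_\rho z_\rho+\cJ^az_\rho+\cQ^az_\rho\big].
\end{equation}
For $x\in\K$, $\alpha>0$ and $c\in C(\M\times\UU)$, the \emph{frozen value}
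$Z=Z(x,\alpha,c)\in\R^\M$ solves
\begin{equation}\label{frozen}
\alpha Z_\gamma=\val\Big[\alpha c(\gamma,a)
+\sum_\theta q_{\gamma\theta}(x,a)(Z_\theta-Z_\gamma)\Big],\qquad\gamma\in\M .
\end{equation}
It is the discounted value of a problem with $m$ states.

The next lemma is standard, and its proof is recalled in the Appendix. It allows
any bounded continuous cost on $E\times\UU$ that is uniformly continuous in $x$,
uniformly in $a$.

\begin{lemma}\label{WP}
Each of \eqref{HJ}, \eqref{scheme} and \eqref{frozen} has exactly one solution.
This solution is a $1$-Lipschitz function of the cost for the supremum norm, and
is bounded by the norm of the cost. Every subsolution of \eqref{HJ} in $BUC(E)$
lies below $v$. If $\lambda=0$, $\Lip(h)<\infty$ and $\delta>\Lip(f)$, then
$\Lip(v)<\infty$.
\end{lemma}

\subsubsection{Definable Data}

We use the following facts on o-minimal structures over the real field
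\cite{vdDM}. Polynomials are definable, and first-order formulas built from
definable sets give definable sets. A bounded definable function on $(0,1]$ has
a limit at $0$. If the structure is \emph{polynomially bounded}, every positive
definable function of $\rho\in(0,1]$ exceeds some power $\rho^j$ near $0$. The
semialgebraic and the globally subanalytic sets form polynomially bounded
structures. The real field with the exponential is o-minimal, so that Arrhenius
rates are also definable.

\section{Assumptions and Main Results}\label{S3}

\subsection{A Relative Continuity Condition}

The only structural hypothesis on the switching rates is the following.

\begin{condition}\label{Cond}
There is $L\ge1$ such that, for all $\gamma,\theta\in\M$, $x,y\in\K$ and
$a\in\UU$,
\[
q_{\gamma\theta}(y,a)\le e^{L|x-y|}\,q_{\gamma\theta}(x,a).
\]
\end{condition}

The same inequality then holds on $\R^N$. It is satisfied by finite sums of
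terms $k(a)\phi(x)$, where $k\ge0$ is any continuous function and $\phi$ is
positive and Lipschitz on $\K$. The constant $L$ does not depend on the speeds
$k$. These may be arbitrarily large and may vanish for some controls, so the
recurrent classes of the mode can depend on the control. We put
\[
C_h=\Lip(h)+12mL\|h\|,\qquad C_f=\Lip(f)+9mL\|f\| .
\]

\subsection{First Main Result (Estimates Independent of the Size of the Rates)}

\begin{theorem}\label{Th1}
Fix $L$ and the slow data. There are $C>0$ and $\beta\in(0,1]$ such that the
following holds for all rates $q$ satisfying Condition \ref{Cond} with this $L$.
\begin{enumerate}
\item[(i)] $|v(\gamma,x)-v(\gamma,y)|\le C|x-y|^\beta$ for all $\gamma,x,y$.
\item[(ii)] $\|v-z_\rho\|\le C\rho^{\beta/2}$ for $0<\rho\le1$.
\item[(iii)] Assume that there is one controller, and let $\zeta>0$. There is a
smooth $\varphi$, whose $C^2$ norm is bounded independently of $q$, such that
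\[
\|\varphi-v\|\le\zeta\quad\text{and}\quad
\delta\varphi\le\delta h+\cS^a\varphi+\cQ^a\varphi\ \text{ on }E\times\UU .
\]
\end{enumerate}
If $\lambda=0$ and $\delta\ge2C_f$, then
\begin{equation}\label{sharp}
\Lip(v)\le2C_h,\qquad \|v-z_\rho\|\le(N+2)\,C_h\sqrt\rho .
\end{equation}
\end{theorem}

For $f=0$, the first bound in \eqref{sharp} is an estimate of the kind obtained
in \cite{Solan}. The point of the theorem is that it survives when $x$ moves
under the influence of the mode and of the controls.

\subsection{Second Main Result (Existence of Limit Values)}

Let $(q^\eps)_{0<\eps\le1}$ be a family of rates. We denote by $v^\eps$,
$z_\rho^\eps$ and $Z^\eps$ the corresponding solutions.

\begin{theorem}\label{Th2}
Assume that all the $q^\eps$ satisfy Condition \ref{Cond} with the same $L$. The
following statements are equivalent.
\begin{enumerate}
\item[(a)] For all $x\in\K$, $\alpha>0$ and $c\in C(\M\times\UU)$, the frozen
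value $Z^\eps(x,\alpha,c)$ converges as $\eps\to0$.
\item[(b)] For all slow data, $v^\eps$ converges uniformly on $E$ as $\eps\to0$.
\end{enumerate}
In that case $z^\eps_\rho$ converges uniformly to some $z^0_\rho$. The limit$v^0$ of $v^\eps$ is $\beta$-H\"older, and
$\|v^0-z^0_\rho\|\le C\rho^{\beta/2}$.
\end{theorem}

The function $z_\rho^0$ is the fixed point of an explicit contraction built from
the limits in (a); see \eqref{T}. Thus the limits of the frozen problems
determine $v^0$.

\subsection{Explicit Frameworks}

Given rates $q$ and a point $x$, let $\mathcal I(x)$ be the set of probability
measures $\mu$ on $\M\times\UU$ such that
\[
\int\sum_\theta q_{\gamma\theta}(x,a)(\xi_\theta-\xi_\gamma)\,\mu(d\gamma,da)=0
\qquad\text{for all }\xi\in\R^\M .
\]
These are the stationary mode-control distributions of the frozen chain. Let
$\mathcal W$ be the set of $\varphi\in C^1_b(E)$ such that
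\begin{equation}\label{W}
\begin{aligned}
&\cQ^a\varphi\ge0 &&\text{on }E\times\UU,\\
&\int\big(\delta h+\cS^a\varphi-\delta\varphi\big)(\gamma,x)\,\mu(d\gamma,da)\ge0
&&\text{for all }x\in\R^N,\ \mu\in\mathcal I(x).
\end{aligned}
\end{equation}

\begin{theorem}\label{Th3}
Assume that all the $q^\eps$ satisfy Condition \ref{Cond} with the same $L$.
\begin{enumerate}
\item[(i)] Suppose that there is one controller and that $q^\eps=q/\eps$. Then,
for all slow data, $v^\eps$ converges uniformly to
$v^0=\sup_{\varphi\in\mathcal W}\varphi$.
\item[(ii)] Suppose that $U$, $U'$ and, for each $x\in\K$, the map
$(a,\eps)\mapsto q^\eps(x,a)$ are definable in an o-minimal structure. Then, for
all slow data, $v^\eps$ converges uniformly.
\item[(iii)] Suppose that $\K,U,U',f,\lambda,h$ and
$(x,a,\eps)\mapsto q^\eps(x,a)$ are definable in a polynomially bounded
o-minimal structure, and that $g$ does not depend on $a$. Then there are
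$C',\beta'>0$ such that $\|v^\eps-v^0\|\le C'\eps^{\beta'}$.
\end{enumerate}
\end{theorem}

Part (ii) covers any finite hierarchy of scales, such as
$q^\eps=\sum_j\eps^{-j}q_j$ with semialgebraic $q_j$. It does not require
definable slow data.

\begin{remark}
Condition \ref{Cond} cannot be replaced by smoothness of the rates, even without
control (Example \ref{Ex1}). Definability cannot be dropped from (ii), either
for one controller and several scales (Example \ref{Ex2}) or for games with one
scale \cite{Vigeral,Ishii}.
\end{remark}

\begin{remark}
With one controller, (a) also implies the convergence of the Ces\`aro values on
a fixed horizon $T$, the controls being allowed to depend on the current time.
To see this, append a clock $\dot x_0=1$ and use the cost
$(\delta T)^{-1}e^{\delta x_0}\chi(x_0)h$. Here $0\le\chi\le1$ is Lipschitz,
equals $1$ on $[0,T]$ and vanishes after $T+\zeta$. At $x_0=0$, the new
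discounted value is within $\zeta\|h\|/T$ of the Ces\`aro value.
\end{remark}

\section{Example of Application}\label{S4}

\subsection{Phage $\lambda$ with Regulated Binding}

In the model of \cite{Hasty}, $x_1$ and $x_2$ are the concentrations of the
repressor and of its dimer. The promoter is free (mode $0$), bound at OR2 (mode
$1$), bound at OR3 (mode $2$) or bound at both sites (mode $3$). We add an
absorbing mode $\dagger$ standing for commitment to lysis. We neglect the dimers
consumed by binding and keep the mass-action rates
\[
q_{01}=k_2x_2,\quad q_{02}=k_3x_2,\quad q_{13}=k_4x_2,
\]
\[
q_{10}=k_{-2},\quad q_{20}=k_{-3},\quad q_{31}=k_{-4},\quad
q_{0\dagger}=k_\dagger .
\]
Given positive constants $k_1,k_{-1},k_d$ and positive transcription levels
$s_\gamma$, the flow is
\[
f_\gamma(x)=\big(s_\gamma-k_dx_1-2k_1x_1^2+2k_{-1}x_2,\
k_1x_1^2-k_{-1}x_2\big).
\]
Let $\kappa_1=k_1/k_{-1}$, and choose $0<x_-\le s_\gamma/k_d\le x_+$ for all
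$\gamma$. The sign of $f_\gamma$ on each side shows that
$\K=[x_-,x_+]\times[\kappa_1x_-^2,\kappa_1x_+^2]$ is invariant. Since $x_2$ is
bounded away from zero on $\K$, Condition \ref{Cond} holds.

Let the host and the virus choose $u,u'\in[0,1]$. Let each of the seven
switching speeds have the form $\eps^{-n_i}k_i(u,u')$, with $n_i$ an integer and
$k_i$ a polynomial that is nonnegative on $[0,1]^2$. By Theorem \ref{Th3}(ii),
the values converge uniformly for every cost $h$. By (iii), the error is
$O(\eps^{\beta'})$ if $h$ is semialgebraic. No lower bound on the speeds is
needed.

\subsection{An Explicit Nonergodic Limit}

Take all $n_i=1$. Let the binding and unbinding speeds be positive constants,
let $k_\dagger=u$, and let $h$ be independent of the control. For $u=0$, the
chain on $\{0,1,2,3\}$ is irreducible, with stationary law
\[
\pi_x\propto(1,\ \kappa_2x_2,\ \kappa_3x_2,\ \kappa_2\kappa_4x_2^2),
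\qquad\kappa_i=k_i/k_{-i}.
\]
Denote by $\bar f$ and $\bar h$ the averages of $f$ and $h$ under $\pi_x$.

The first constraint in \eqref{W} says that $\varphi(\cdot,x)$ is constant on
$\{0,1,2,3\}$ and at most $\varphi(\dagger,x)$ there. A measure in
$\mathcal I(x)$ carries no flux into $\dagger$, so the mode marginals of these
measures are exactly the mixtures of $\pi_x$ and the point mass at $\dagger$.
Hence $\mathcal W$ is the same as for a model with two modes, in which a mode
with data $(\bar f,\bar h)$ jumps to $\dagger$ at rate $u/\eps$. In that model
the control only selects the law of the jump time, and any deterministic time
can be approached as $\eps\to0$. Applying Theorem \ref{Th3}(i) to both models,
we obtain, for $\gamma\ne\dagger$,
\[
v^0(\gamma,x)=\inf_{t\in[0,\infty]}
\Big\{\int_0^t\delta e^{-\delta s}\bar h(\bar X_s)\,ds
+e^{-\delta t}v_\dagger(\bar X_t)\Big\}.
\]
Here $\bar X$ follows $\bar f$ from $x$, and $v_\dagger$ is the discounted cost
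in mode $\dagger$. The reversible reactions are averaged, while the irreversible
one becomes a stopping decision.

\section{Proof of the First Main Result (Theorem \ref{Th1})}\label{S5}

In Steps 1--3 we assume that $\lambda=0$ and $\delta\ge2C_f$. The cost may be
any nonzero bounded continuous function on $E\times\UU$ that is Lipschitz in
$x$; it need not factor through $\Pi$. By Lemma \ref{WP}, $\ell:=\Lip(v)$ is
finite, although we do not yet have a bound independent of $q$.

\subsection{Step 1: Absorbing a Relative Change of the Rates}

Let $0<r\le r_0:=1/(6mL)$ and $\eta=3Lr$, so that $m\eta\le1/2$. Define
\[
v^\pm(\gamma,x)=v(\gamma,x)\pm\eta\sum_{\theta}|v(\gamma,x)-v(\theta,x)|.
\]
Then
\begin{equation}\label{close}
v^-\le v\le v^+,\qquad\|v^\pm-v\|\le2m\eta\|h\|,\qquad
\Lip(v^\pm-v)\le2m\eta\ell .
\end{equation}

\begin{lemma}\label{corner}
For every $(\gamma,x)\in E$ there is a number $\sigma$ with
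$|\sigma-1|\le m\eta$ such that, for all $\theta\in\M$, $a\in\UU$ and
$|y-x|\le r$,
\[
q_{\gamma\theta}(y,a)\big(v^+(\theta,x)-v^+(\gamma,x)\big)
\ge\sigma\,q_{\gamma\theta}(x,a)\big(v(\theta,x)-v(\gamma,x)\big).
\]
The reverse inequality holds for $v^-$, with $2-\sigma$ in place of $\sigma$.
\end{lemma}

\begin{proof}
Write $v_\theta=v(\theta,x)$ and $\Delta=v_\theta-v_\gamma$. Let
$s=\sum_{\theta'\neq\gamma}\sgn(v_\gamma-v_{\theta'})$, with $\sgn0=0$. For
$\theta'\ne\gamma$, convexity gives
\[
|v_\theta-v_{\theta'}|-|v_\gamma-v_{\theta'}|
\ge\sgn(v_\gamma-v_{\theta'})\,\Delta .
\]
For $\theta'=\gamma$, the left-hand side equals $|\Delta|$. Summing over
$\theta'$ and putting $\sigma=1+\eta s\in[\frac12,\frac32]$, we get
\[
v^+(\theta,x)-v^+(\gamma,x)\ge\sigma\Delta+\eta|\Delta|,\qquad
v^-(\theta,x)-v^-(\gamma,x)\le(2-\sigma)\Delta-\eta|\Delta| .
\]
Let $q=q_{\gamma\theta}(x,a)$ and $\tilde q=q_{\gamma\theta}(y,a)$. By Condition
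\ref{Cond},
\[
|q-\tilde q|\le(e^{Lr}-1)\tilde q\le2Lr\,\tilde q=\tfrac23\eta\tilde q .
\]
Therefore
\[
\tilde q(\sigma\Delta+\eta|\Delta|)\ge\sigma q\Delta
+\big(\eta\tilde q-\sigma|q-\tilde q|\big)|\Delta|\ge\sigma q\Delta .
\]
The same computation applies to $v^-$, since $2-\sigma\in[\frac12,\frac32]$.
\end{proof}

The multiplier $\sigma$ is positive and depends on neither $\theta$ nor $a$. It
can therefore be taken out of $\val$, which is what makes the next step work.

\subsection{Step 2: Shaking the Coefficients}

\begin{lemma}\label{shake}
Let $\psi\in C^1(\R^N)$, and suppose that $v^+(\gamma,\cdot)-\psi$ has a local
maximum at $x$. Then, for every $y$ with $|y-x|\le r$,
\begin{multline}\label{shaken}
\delta v^+(\gamma,x)\le\val\Big[\delta h(\gamma,y,a)
+\langle f_\gamma(y,a),\partial_x\psi(x)\rangle\\
+\sum_\theta q_{\gamma\theta}(y,a)\big(v^+(\theta,x)-v^+(\gamma,x)\big)\Big]
+r(\delta C_h+C_f\ell).
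\end{multline}
At a local minimum of $v^-(\gamma,\cdot)-\psi$, the function $v^-$ satisfies the
reverse inequality, with the last term subtracted.
\end{lemma}

\begin{proof}
Put $\kappa=2m\eta\ell$. By \eqref{close}, the function
\[
x'\mapsto v(\gamma,x')-\psi(x')-\kappa|x'-x|-|x'-x|^2
\]
has a strict local maximum at $x$. Replace $\kappa|x'-x|$ by
$\kappa(|x'-x|^2+t^2)^{1/2}$. As $t\to0$, the new function has local maximum
points $x_t\to x$. At $x_t$, the function $v(\gamma,\cdot)$ is touched from
above by a $C^1$ function whose gradient $p_t$ satisfies $|p_t|\le\ell$ and
$|p_t-\partial_x\psi(x)|\le\kappa+o(1)$. We write the subsolution inequality at
$x_t$ and pass to the limit along a subsequence. This gives a vector $p$ with
$|p|\le\ell$, $|p-\partial_x\psi(x)|\le\kappa$ and $\val\Psi\ge0$, where
\[
\Psi(a)=\delta h(\gamma,x,a)+\langle f_\gamma(x,a),p\rangle
+\cQ^av(\gamma,x)-\delta v(\gamma,x).
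\]
Let $\sigma$ be given by Lemma \ref{corner}. For every $a$,
\begin{align*}
|h(\gamma,y,a)-\sigma h(\gamma,x,a)|&\le r\Lip(h)+m\eta\|h\|,\\
|v^+(\gamma,x)-\sigma v(\gamma,x)|&\le3m\eta\|h\|,\\
|\langle f_\gamma(y,a),\partial_x\psi(x)\rangle
-\sigma\langle f_\gamma(x,a),p\rangle|
&\le\big(r\Lip(f)+3m\eta\|f\|\big)\ell .
\end{align*}
Combine these bounds with Lemma \ref{corner} and $\eta=3Lr$. The bracket in
\eqref{shaken}, minus $\delta v^+(\gamma,x)$, is then at least
$\sigma\Psi(a)-r(\delta C_h+C_f\ell)$. Since $\val(\sigma\Psi)\ge0$, inequality
\eqref{shaken} follows. The proof for $v^-$ is symmetric.
\end{proof}

Let $\xi\in\R^N$ with $|\xi|=r$. Lemma \ref{shake} says that
\[
(\gamma,y)\mapsto v^+(\gamma,y+\xi)-r(C_h+C_f\ell/\delta)
\]
is a subsolution of \eqref{HJ}. It lies below $v$ by Lemma \ref{WP}. As
$v\le v^+$, we obtain
\[
v(\gamma,y+\xi)-v(\gamma,y)\le|\xi|\,(C_h+C_f\ell/\delta)
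\qquad\text{whenever }|\xi|\le r_0 .
\]
Hence $\ell\le C_h+\ell/2$. Because $\ell$ is finite, $\ell\le2C_h$. This is the
first bound in \eqref{sharp}. It also shows that the last term of
\eqref{shaken} is at most $2\delta C_hr$.

\subsection{Step 3: Discretization and Smoothing}

We prove the second bound in \eqref{sharp}. If $\sqrt\rho>r_0$, it follows from
$\|v-z_\rho\|\le2\|h\|\le C_hr_0$. Otherwise, take $r=\sqrt\rho$,
$\tau=r/(4C_h)$ and $\nu>0$. Let $(\gamma,x,y)$ maximize
\[
v^+(\gamma,x)-z_\rho(\gamma,y)-\frac{|x-y|^2}{2\tau}-\nu\sqrt{1+|y|^2}
\]
over $\M\times\R^{2N}$, and put $p=(x-y)/\tau$. Maximality in $x$ gives
$|p|\le\Lip(v^+)\le4C_h$. Thus $|x-y|\le r$, and \eqref{shaken} holds with
$\partial_x\psi(x)=p$. Maximality in the mode gives
\[
v^+(\theta,x)-v^+(\gamma,x)\le z_\rho(\theta,y)-z_\rho(\gamma,y),
\qquad\theta\in\M .
\]
Comparing $y$ with the points $y\pm\rho e_i$ gives
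\[
\cD^a_\rho z_\rho(\gamma,y)\ge\langle f_\gamma(y,a),p\rangle
-NB\Big(\frac\rho{2\tau}+\nu\Big).
\]
Insert these two inequalities in \eqref{shaken} and use \eqref{scheme} at
$(\gamma,y)$. We find
\[
v^+(\gamma,x)-z_\rho(\gamma,y)\le2C_hr
+\frac{NB}\delta\Big(\frac{2C_h\rho}{r}+\nu\Big).
\]
The left-hand side dominates the maximum of the doubled function. Evaluate that
function on the diagonal and let $\nu\to0$. Since $v\le v^+$ and
$2B\le\delta$, we get $v-z_\rho\le(N+2)C_h\sqrt\rho$. The opposite bound follows
in the same way, by minimizing
\[
v^-(\gamma,x)-z_\rho(\gamma,y)+\frac{|x-y|^2}{2\tau}+\nu\sqrt{1+|y|^2}.
\]

Now suppose that there is one controller, and let $r\le r_0$ be arbitrary. Choose
a smooth probability density $\chi_r$ supported in the ball of radius $r$, and
set
\[
\varphi_r(\gamma,y)=\int v^+(\gamma,y+\xi)\,\chi_r(\xi)\,d\xi .
\]
At each point $x$ of differentiability of $v^+(\gamma,\cdot)$, inequality
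\eqref{shaken} holds with the gradient of $v^+$. As $\val=\min$, it holds
separately for each $a$. Integrating over $x=y+\xi$ yields
\begin{equation}\label{smooth}
\delta\varphi_r\le\delta h+\langle f,\partial_x\varphi_r\rangle
+\cQ^a\varphi_r+2\delta C_hr,\qquad\|\varphi_r-v\|\le3C_hr .
\end{equation}
Since $\|v^+\|\le2\|h\|$, the $C^2$ norm of $\varphi_r$ is bounded in terms of
$\chi_r$ and $\|h\|$ only.

\subsection{Step 4: Slow Jumps and Arbitrary Discounts}

We return to general slow data. The constants below do not depend on $q$. Choose
$\Lambda>0$ such that $\Lambda\ge\sum_\theta\lambda_{\gamma\theta}$ everywhere
and $\delta+\Lambda\ge2C_f$. For $\varphi\in BUC(E)$, put
\[
h_\varphi=\frac{\delta h+(\cJ^a+\Lambda)\varphi}{\delta+\Lambda}.
\]
Let $R\varphi$ and $R_\rho\varphi$ solve \eqref{HJ} and \eqref{scheme},
respectively, with no slow jumps, discount $\delta+\Lambda$ and cost
$h_\varphi$. The operator $\cJ^a+\Lambda$ is positive and has mass $\Lambda$. By
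Lemma \ref{WP}, $R$ and $R_\rho$ are therefore contractions of ratio
$k=\Lambda/(\delta+\Lambda)$, and they preserve the ball of radius $\|h\|$.
Their fixed points are $v$ and $z_\rho$.

On this ball, $\Lip(h_\varphi)\le C(1+\Lip\varphi)$. Let $v_n=R^n0$. By
\eqref{sharp}, there is $A>1$, independent of $q$, such that
\[
1+\Lip(v_n)\le A^n,\qquad\|R_\rho v_n-Rv_n\|\le CA^n\sqrt\rho .
\]
Moreover, $\|v_n-v\|\le\|h\|k^n$ and
$\|z_\rho-v_n\|\le(1-k)^{-1}\|R_\rho v_n-v_n\|$. Consequently, for every $n$,
\[
|v(\gamma,x)-v(\gamma,y)|\le C(A^n|x-y|+k^n),\qquad
\|v-z_\rho\|\le C(A^n\sqrt\rho+k^n).
\]
Given $0<t\le1$, choose $n$ with $(k/A)^{n+1}<t\le(k/A)^n$. Then
$A^nt+k^n\le Ct^\beta$, where $\beta=\log k/\log(k/A)$. Since $v$ is bounded,
this proves (i) and (ii).

For (iii), apply \eqref{smooth} to $v_{n+1}=Rv_n$. We obtain a function
$\varphi_r$ within $C(A^nr+k^n)$ of both $v$ and $v_n$, such that
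\[
(\delta+\Lambda)\varphi_r\le\delta h+(\cJ^a+\Lambda)v_n
+\langle f,\partial_x\varphi_r\rangle+\cQ^a\varphi_r+CA^nr .
\]
Replacing $v_n$ by $\varphi_r$ gives
\[
\delta\varphi_r\le\delta h+\cS^a\varphi_r+\cQ^a\varphi_r+C(A^nr+k^n).
\]
Subtract the constant $C(A^nr+k^n)/\delta$ from $\varphi_r$. Choosing $n$ large
and then $r$ small, independently of $q$, completes the proof. \qed

\section{Proof of the Second Main Result (Theorem \ref{Th2}) and of
Theorem \ref{Th3}}\label{S6}

\subsection{Step 1: Reduction to the Frozen Problems}

Take $f=0$, $\lambda=0$, $\delta=\alpha$ and $h(\gamma,x,a)=c(\gamma,a)$. Then
\eqref{HJ} holds pointwise, and $v^\eps(\cdot,x)=Z^\eps(x,\alpha,c)$ on $\K$.
This shows that (b) implies (a). Here $C_f=0$, so \eqref{sharp} and Lemma
\ref{WP} give, for every $\eps$,
\begin{equation}\label{Zlip}
\|Z^\eps(x,\alpha,c)-Z^\eps(y,\alpha,c')\|\le24mL\|c\|\,|x-y|+\|c-c'\| .
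\end{equation}

Assume (a) and call the limit $Z^0$. By \eqref{Zlip}, for fixed $\alpha$ the
convergence is uniform on $\K\times\mathcal C$, whenever $\mathcal C$ is a
relatively compact subset of $C(\M\times\UU)$.

Fix slow data and a mesh $\rho$. With $\Lambda$ as in Section \ref{S5}, let
$\alpha_\rho=\delta+\Lambda+NB/\rho$. For $\varphi\in BUC(E)$ and
$0\le\eps\le1$, define
\begin{equation}\label{T}
\begin{aligned}
c_{\varphi,x}(\gamma,a)&=\alpha_\rho^{-1}\big[\delta h(\gamma,x,a)
+(\cD^a_\rho+\cJ^a+\alpha_\rho-\delta)\varphi(\gamma,x)\big],\\
T^\eps\varphi(\cdot,x)&=Z^\eps(\Pi x,\alpha_\rho,c_{\varphi,x}).
\end{aligned}
\end{equation}
The operator $\cD^a_\rho+\cJ^a+\alpha_\rho-\delta$ is positive and has mass
$\alpha_\rho-\delta$. By \eqref{Zlip}, $T^\eps$ maps $BUC(E)$ into itself and is
a contraction of ratio $1-\delta/\alpha_\rho$. For $\eps>0$, comparison of
\eqref{scheme} with \eqref{frozen} shows that its fixed point is
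$z^\eps_\rho$. Let $z^0_\rho$ be the fixed point of $T^0$. Then
\begin{equation}\label{fix}
\|z^\eps_\rho-z^0_\rho\|\le\frac{\alpha_\rho}\delta\,
\|T^\eps z^0_\rho-T^0z^0_\rho\| .
\end{equation}

For fixed $\varphi\in BUC(E)$, the family $\{c_{\varphi,x}:x\in\R^N\}$ is
bounded and equicontinuous in $a$, hence relatively compact. So the right-hand
side of \eqref{fix} tends to $0$. By Theorem \ref{Th1}(ii),
\[
\limsup_{\eps,\eps'\to0}\|v^\eps-v^{\eps'}\|\le2C\rho^{\beta/2}.
\]
Letting $\rho\to0$ proves (b). The estimates on $v^0$ follow by passing to the
limit in Theorem \ref{Th1}. This proves Theorem \ref{Th2}. \qed

\subsection{Step 2: One Controller and One Fast Scale}

We prove Theorem \ref{Th3}(i). Here $\cQ^a$ refers to the rates $q$, so the
generator is $\cS^a+\eps^{-1}\cQ^a$. Fix $e\in E$.

\emph{Upper bound.} Let $\zeta>0$, and let $\eps_n\to0$ realize
$\limsup v^\eps(e)$. Theorem \ref{Th1}(iii) gives functions $\varphi_n$, bounded
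in $C^2$, with $\|\varphi_n-v^{\eps_n}\|\le\zeta$ and
\begin{equation}\label{sub}
\delta h+\cS^a\varphi_n-\delta\varphi_n+\eps_n^{-1}\cQ^a\varphi_n\ge0 .
\end{equation}
Along a subsequence, $\varphi_n$ converges locally in $C^1$ to some
$\varphi\in C^1_b(E)$. Multiplying \eqref{sub} by $\eps_n$ gives
$\cQ^a\varphi\ge0$ in the limit. Integrating \eqref{sub} at a fixed $x$ against
$\mu\in\mathcal I(x)$ removes the singular term, and gives the second constraint
in \eqref{W}. Thus $\varphi\in\mathcal W$ and
$\limsup v^\eps(e)\le\varphi(e)+\zeta$.

\emph{Lower bound.} Let $\varphi\in\mathcal W$, and let $\eps_n\to0$ realize
$\liminf v^\eps(e)$. Choose $1/n$-optimal controls from $e$, and let
\[
\mu_n(\cdot)=\delta\,\mathbb{E}\int_0^\infty e^{-\delta t}
\mathbf 1_{\{(\Gamma_t,X_t,a_t)\in\,\cdot\,\}}\,dt
\]
be their occupation measures. Fast jumps do not move $X$, so
$\mathbb{E}|X_t-X_0|\le Ct$ uniformly in $n$. The measures $\mu_n$ are therefore
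tight, and we may assume that they converge weakly to some $\mu$. By Dynkin's
formula,
\begin{equation}\label{dynkin}
\delta\psi(e)=\int\big(\delta\psi-\cS^a\psi-\eps_n^{-1}\cQ^a\psi\big)\,d\mu_n,
\qquad\psi\in C^1_b(E).
\end{equation}
Multiplying by $\eps_n$ gives $\int\cQ^a\psi\,d\mu=0$. Take
$\psi(\gamma,x)=\xi_\gamma\chi(x)$, with $\xi\in\R^\M$ and
$\chi\in C^1_b(\R^N)$. It follows that, for almost every $x$, the conditional
law of $(\gamma,a)$ given $x$ belongs to $\mathcal I(x)$. Now take
$\psi=\varphi$ in \eqref{dynkin} and use the two constraints in \eqref{W} in
turn:
\[
\delta\varphi(e)\le\int(\delta\varphi-\cS^a\varphi)\,d\mu
\le\delta\int h\,d\mu=\delta\liminf_{\eps\to0}v^\eps(e).
\]

Hence $v^\eps$ converges pointwise to $\sup_{\varphi\in\mathcal W}\varphi$ for
all slow data. In particular (a) holds, and Theorem \ref{Th2} makes the
convergence uniform. \qed

\subsection{Step 3: Definable Rates}

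We prove Theorem \ref{Th3}(ii) by checking (a). Fix $x$ and $\alpha$. If
$c(\gamma,\cdot)$ is a polynomial for each $\gamma$, then \eqref{frozen} is a
first-order formula defining the graph of $\eps\mapsto Z^\eps(x,\alpha,c)$. This
function is definable and bounded, so it has a limit at $0$. Polynomials are
dense in $C(\UU)$, and \eqref{Zlip} extends the convergence to every $c$. \qed

\subsection{Step 4: The Rate of Convergence}

We prove Theorem \ref{Th3}(iii). Convergence is known from (ii). Since $g$ does
not depend on $a$, the function $c_{\varphi,x}$ involves $\varphi$ only through
its values at the points
\[
(\gamma,x),\qquad(\gamma,x\pm\rho e_i),\qquad
(\theta,x+g_{\gamma\theta}(x)),\qquad\gamma,\theta\in\M,\ 1\le i\le N.
\]
The length $d$ of this list does not depend on $\rho$. Replace these values by a
free vector $\xi\in\Xi=[-\|h\|,\|h\|]^d$. We obtain functions $c(\rho,x,\xi)$,
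for $x\in\K$, that are jointly definable in $(\rho,x,\xi,a)$. Whenever
$\|\varphi\|\le\|h\|$, each $c_{\varphi,x}$ has the form $c(\rho,\Pi x,\xi)$.
Put
\[
\omega(\rho,\eps)=\sup_{x\in\K,\ \xi\in\Xi}
\big\|(Z^\eps-Z^0)\big(x,\alpha_\rho,c(\rho,x,\xi)\big)\big\| .
\]
Limits and suprema preserve definability, so $\omega$ is definable. For fixed
$\rho$, the costs $c(\rho,x,\xi)$ form a compact set. By Step 1,
$\omega(\rho,\eps)\to0$ as $\eps\to0$. Thus
\[
\eps_0(\rho)=\sup\{\eps\in(0,1]:\ \omega(\rho,\eps')\le\rho^2
\text{ for all }0<\eps'\le\eps\}
\]
is positive and definable. There is $j\ge1$ such that $\eps_0(\rho)>\rho^j$ for
small $\rho$.

For small $\eps$, take $\rho=\eps^{1/j}$. Since $\|z^0_\rho\|\le\|h\|$,
inequality \eqref{fix} gives
$\|z^\eps_\rho-z^0_\rho\|\le\alpha_\rho\rho^2/\delta\le C\rho$. Therefore
\[
\|v^\eps-v^0\|\le\|v^\eps-z^\eps_\rho\|+\|z^\eps_\rho-z^0_\rho\|
+\|z^0_\rho-v^0\|\le C\eps^{\beta/(2j)} .
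\]
The remaining values of $\eps$ are covered by increasing the constant. \qed

\section{Appendix}

\subsection{Proof of Lemma \ref{WP}}

We use the scalar theory in \cite[Chapters III and VIII]{BCD}. Let $\alpha>0$.
Let $F(x,a)$ be bounded, continuous, and uniformly continuous in $x$ uniformly
in $a$. Then the equation
\[
\alpha w=\val[F+\langle f_\gamma,\partial_xw\rangle]
\]
has a viscosity solution in $BUC(\R^N)$, and comparison holds in that class.
Moreover, $\Lip(w)\le\Lip(F)/(\alpha-\Lip f)$ when $\alpha>\Lip(f)$.

Let $G$ bound the total rate of $\cJ^a+\cQ^a$. For $\varphi\in BUC(E)$, define
$P\varphi$ mode by mode, as the solution of the scalar equation with
\[
\alpha=\delta+G,\qquad F=\delta h+(\cJ^a+\cQ^a+G)\varphi .
\]
By comparison, $P$ is nondecreasing in $\varphi$ and in $h$, and it is a
contraction of ratio $G/(\delta+G)$. Its fixed points are exactly the solutions
of \eqref{HJ}. A subsolution $\varphi$ satisfies $\varphi\le P\varphi$, and
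hence $\varphi\le\lim P^n\varphi=v$. Adding a constant to $h$ adds the same
constant to $v$. Together with monotonicity, this gives the bounds in terms of
the cost.

If $\lambda=0$, then
\[
\Lip(P\varphi)\le
\frac{\delta\Lip(h)+2m\Lip(q)\|\varphi\|+G\Lip(\varphi)}{\delta+G-\Lip(f)} .
\]
When $\delta>\Lip(f)$, the functions $P^n0$ thus have bounded Lipschitz
constants, and $v$ is Lipschitz.

For \eqref{scheme}, increase $G$ by $NB/\rho$ and use the monotone contraction
\[
\varphi\mapsto(\delta+G)^{-1}
\val[\delta h+(\cD^a_\rho+\cJ^a+\cQ^a+G)\varphi].
\]
Equation \eqref{frozen} is treated in the same way. \qed

\subsection{Two Counterexamples}

In both examples $\M=\{0,1,2\}$, the modes $1$ and $2$ are absorbing, and
$\lambda=0$.

\begin{example}[Smooth rates that are not log-Lipschitz]\label{Ex1}
There is no control. Let $\K=[0,1]$, $f=1$, $h=\mathbf 1_{\{\gamma=1\}}$ and
$q^\eps=q/\eps$, with the $C^\infty$ rates
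\[
q_{01}(x)=e^{-1/x}(2+\sin\log x),\qquad q_{02}(x)=e^{-1/x}(2-\sin\log x),
\]
both equal to $0$ at $x=0$. All frozen values converge. Start in mode $0$ at
$x=0$. For $t\le1$, the jump time $T$ satisfies
\[
\mathbb P(T>t)=\exp\Big(-\frac4\eps\int_0^te^{-1/s}\,ds\Big).
\]
At $t=c/\log(1/\eps)$, this probability tends to $1$ if $c<1$ and to $0$ if
$c>1$. So $T\log(1/\eps)\to1$ in probability, and
\[
v^\eps(0,0)=\mathbb E\Big[e^{-\delta T}\,\frac{2+\sin\log T}4\Big]
=\frac{2-\sin\log\log(1/\eps)}4+o(1)
\]
has no limit.
\end{example}

\begin{example}[Several scales without definability]\label{Ex2}
There is one controller, with $U=\{0\}\cup\{4^{-n}:n\ge0\}$. Let $f=0$,
$h=-\mathbf 1_{\{\gamma=1\}}$ and
\[
q^\eps_{01}=u/\eps^2,\qquad q^\eps_{02}=1/\eps+u^2/\eps^3 .
\]
Condition \ref{Cond} holds, because the rates do not depend on $x$. Solving
\eqref{frozen} gives
\[
v^\eps(0,x)=-\max_{t\in U/\eps}\frac{t}{\delta\eps+1+t+t^2}.
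\]
This tends to $-1/3$ along $\eps=4^{-n}$, and to $-2/7$ along
$\eps=2\cdot4^{-n}$.
\end{example}

\end{document}
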